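# SEPARATION OF CONVOLUTIVE MIXTURES OF WEAKLY DEPENDENT SOURCES: EXISTENCE OF THE MAXIMUM OF A CONTRAST FUNCTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider noiseless, full rank convolutive mixtures of independent stationary sources which need not be linear processes. The theorem of Simon et al. that justifies contrast maximization in this setting assumes that the supremum of the contrast over all filters is finite and is reached. We prove both properties for every finite contrast that is upper semicontinuous for convergence in law and of moments of order $p>2$. The sources must be filtered versions of weakly dependent sequences whose spectral densities are bounded above and away from zero. It is enough that these sequences be $\rho$-mixing, at any rate, with finite moments of order $p$, or bounded and strongly mixing at rate $o(m^{-p/2})$. For cumulant contrasts and exponentially decaying source cumulants, we also prove that a deflation step removes one source entirely. Finally, the rate is sharp for the kurtosis: we construct a bounded source, mixing at rate $O(m^{-2})$, for which the supremum is finite but is not reached.

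## 1. INTRODUCTION

Blind source separation deals with an observed $N$-variate signal produced by $M\le N$ independent sources through an unknown linear filter. All signals are real in this paper. We write each source as a filtered version of a sequence $u_l$ and include that filter in the mixture, so that

$$y(n)=[H(z)]u(n),\qquad u=(u_1,\dots,u_M)^T. \tag{1}$$

We assume throughout that:

- the $u_l$ are mutually independent, centered and strictly stationary, with spectral densities between two constants $1/K$ and $K$;
- $H(e^{i\omega})$ is square integrable and has rank $M$ almost everywhere.

The aim is to recover the contribution $c_l(n)=[H_{\cdot,l}(z)]u_l(n)$ of each source to the sensors.

When the $u_l$ are i.i.d., they can be extracted one at a time by maximizing a contrast of a filtered observation [3, 4, 5]. Simon, Loubaton, Vignat, Jutten and d'Urso [1] (see also [2]) extended this method to general stationary sources. Their Theorem 1 states that the global maximum of a contrast isolates one source, under two hypotheses made on each source:

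- **(A1)** the supremum of the contrast over its unit variance filtered versions is finite;
- **(A2)** this supremum is reached.

They point out that (A2) is not automatic, since the unit sphere of $\mathcal L^2$ is not compact, and they keep it as an assumption. The method was later adapted to continuous phase modulations [6], to criteria with a reference signal [7] and to cyclostationary sources [8]. These works concern particular criteria or signal models. The Wasserstein contrast recently studied in [9, 10] is applied there to instantaneous mixtures, where the sphere is compact. To our knowledge, (A1) and (A2) have not been derived from the dependence structure of the sources for general contrasts.

Our purpose is to do so. We replace (A1) and (A2) by semicontinuity of the contrast and by weak dependence and moment conditions on the $u_l$. The main observation is that the inequality defining a contrast is used in [1] to separate the sources, but can also be applied to two distant parts of the *same* source. It then prevents a maximizing filter from spreading in time. This is an instance of the concentration-compactness principle of Lions [11]; see [12] for its use with translation invariant functionals on $\ell^2$.

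Section 2 introduces the contrasts and the sources. Section 3 contains the existence and separation theorem. Section 4 shows that deflation is exact for cumulant contrasts when the source cumulants decay exponentially. Section 5 gives the source for which (A1) holds and (A2) fails.

## 2. CONTRASTS AND SOURCES: DEFINITIONS AND EXAMPLES

For a square summable sequence $f$ of row vectors, put $x_f=\sum_k f(k)u(k)$ and $\|f\|^2=\sum_k|f(k)|^2$. We use the same notation for a scalar sequence $u$. Under our assumptions,

$$K^{-1}\|f\|^2\le Ex_f^2\le K\|f\|^2 .$$

A $1\times N$ filter $g$ is admissible if $gH$ is square integrable. Its output $r(n)=[g(z)]y(n)$ then satisfies $r(0)=x_f$, where $f(k)$ is the coefficient of $z^k$ in $gH$. Every $f$ is obtained in this way, with $g=f(H^*H)^{-1}H^*$.

Fix $p\ge2$. Let $\mathcal X_p$ be the set of centered, unit variance laws with a finite moment of order $p$. Convergence in $\mathcal X_p$ means convergence in law together with convergence of $E|x|^p$. We identify variables with their laws, and we denote by $\mathcal Y$ the closure in $\mathcal X_p$ of the set of unit variance outputs $x_f$.

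**Definition 1** *A contrast is a mapping $C:\mathcal X_p\to[0,+\infty]$ with the following property. If $x_1,x_2\in\mathcal X_p$ are independent, $a_1,a_2>0$, $a_1^2+a_2^2=1$ and $x=a_1x_1+a_2x_2$, then*

$$0<C(x)<\infty\quad\Longrightarrow\quad C(x)<\max\{C(x_1),C(x_2)\}. \tag{2}$$

This is the two-variable part of the definition in [1], which itself comes from Donoho [3]. We shall need $C$ to be finite and upper semicontinuous on $\mathcal Y$. Here are three examples.

*Cumulants.* For an integer $p\ge3$ and weights $w_q\ge0$, let

$$C(x)=\sum_{q=3}^p w_q\,\mathrm{cum}_q(x)^2. \tag{3}$$

This mapping is continuous on $\mathcal X_p$. Additivity of cumulants and convexity of the square give $C(x)\le\max(a_1,a_2)^2\max\{C(x_1),C(x_2)\}$, hence (2).

*Wasserstein distance.* The squared quadratic Wasserstein distance $W_2^2$ to the standard Gaussian is continuous on $\mathcal X_p$. It satisfies $C(x)\le a_1^2C(x_1)+a_2^2C(x_2)$, with equality only if $x_1$ and $x_2$ are Gaussian [13]. This gives (2).

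*Negentropy.* The Kullback divergence to the standard Gaussian satisfies the same inequality, with the same equality case when the terms are finite [14]. The HWI inequality [15, Ch. 20] gives $C(x)\le C(x')+W_2(x,x')\sqrt{I(x)-1}$, where $I$ is the Fisher information. Since $I$ is lower semicontinuous, $C$ is finite and continuous on $\mathcal Y$ whenever $I$ is bounded on the unit variance outputs. This holds, for instance, if each $u_l$ contains an independent additive white Gaussian component, however weak.

We now turn to the sources.

**Definition 2** *A centered stationary sequence $u$ is $p$-regular if:*

- *(U) the family $\{|x_f|^p:\|f\|\le1\}$ is uniformly integrable;*
- *(S) for every $R$, $Ee^{i(x_f+x_{f'})}-Ee^{ix_f}Ee^{ix_{f'}}$ tends to $0$ as $m\to\infty$, uniformly over $\|f\|,\|f'\|\le R$ with $f$ supported in $k\le0$ and $f'$ supported in $k\ge m$.*

Let $\rho(m)$ be the maximal correlation between the $\sigma$-fields generated by $(u(k))_{k\le0}$ and $(u(k))_{k\ge m}$. Let $\alpha(m)$ be the supremum of $|P(A\cap B)-P(A)P(B)|$ over events $A$, $B$ in these two $\sigma$-fields.

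Suppose next that $u(n)=G((w(n+j))_{j\in\mathbb Z})$ with $w$ i.i.d. Following Wu [16], let $\delta(j)$ be the $L^p$ norm of the change in $u(0)$ when $w(j)$ is replaced by an independent copy.

**Proposition 1** *Let $p>2$. Let $u$ be a scalar, centered, stationary sequence with a bounded spectral density and $E|u(0)|^p<\infty$. Then $u$ is $p$-regular in each of the following cases:*

- *(a) $\rho(m)\to0$;*
- *(b) $u$ is bounded and $\alpha(m)=o(m^{-p/2})$;*
- *(c) $u$ is a function of an i.i.d. sequence as above, and $\sum_j\delta(j)<\infty$.*

*If $u$ is bounded and $\alpha(m)=O(m^{-p/2})$, one still has $\sup_{\|f\|\le1}E|x_f|^p<\infty$.*

Case (a) includes all finitely dependent sequences, in particular nonlinear functions with finite memory of an i.i.d. sequence.

**Proof.** In cases (a) and (b), (S) follows from $\alpha\le\rho$ and from the classical bound $16\alpha(m)$ on the covariance of two complex variables of modulus one [17]. We prove (U) by a halving recursion, a device used by Ibragimov [18] for unweighted sums.

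Let $K$ bound the spectral density, and put

$$J_n(t)=\sup_f\int_t^\infty\tau^{p-1}P(|x_f|>\tau)\,d\tau ,$$

where $\|f\|\le1$ and $f$ has at most $n$ nonzero coefficients. The function $J_n$ is finite and nonincreasing, and the integral equals $p^{-1}E(|x_f|^p-t^p)_+$. By Fatou's lemma, it suffices to show that $J=\sup_nJ_n$ is finite and tends to $0$ at infinity.

Choose $\varepsilon\in(0,1/2)$ so small that $a=\sqrt2(1-2\varepsilon)$ satisfies $\theta=2a^{-p}<1$. Then $a>1$. Put $\gamma=\varepsilon^p(1-\theta)/4$, define $t_0>0$ by $4K/(\varepsilon t_0)^2=\gamma$, and let $t\ge t_0$. In case (a), fix $m$ with $\rho(m)\le\gamma$. In case (b), take $m=0$.

Shift $f$ so that $\sum_{k<0}f(k)^2\le1/2$ and $\sum_{k>0}f(k)^2\le1/2$. Write $x_f=x_-+x_0+x_+$, where the three sums run over $k<0$, $0\le k\le m$ and $k>m$. Then

$$P(|x_f|>\tau)\le\sum_\pm P\big(|x_\pm|>(1-2\varepsilon)\tau\big)+P(|x_0|>\varepsilon\tau)+\Pi(\tau), \tag{4}$$

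where $\Pi(\tau)=P(|x_-|>\varepsilon\tau,\ |x_+|>\varepsilon\tau)$. We integrate (4) against $\tau^{p-1}d\tau$ on $[t,\infty)$.

The filters defining $\sqrt2\,x_\pm$ have norm at most $1$. The first two terms therefore contribute at most $2a^{-p}J_n(at)\le\theta J_n(t)$. Since $|x_0|\le\sum_{k=0}^m|u(k)|\in L^p$, the third term contributes a quantity which tends to $0$ as $t\to\infty$, uniformly in $f$ and $n$.

For the last term, put $P_\pm=P(|x_\pm|>\varepsilon\tau)$. Chebyshev's inequality gives $P_\pm\le\gamma$. In case (a),

$$\Pi(\tau)\le P_-P_++\rho(m)\sqrt{P_-P_+}\le\gamma(P_-+P_+).$$

In case (b), let $|u|\le b$ and $F(i)=\sum_{k=1}^i|f(k)|$, so that $F(i)\le\sqrt i$. Let $i(\tau)$ be the least $i$ such that $bF(i)>\varepsilon\tau/2$. If there is none, then $\Pi(\tau)=0$ and we set $\alpha(i(\tau))=0$. Otherwise, $|x_+|>\varepsilon\tau$ implies $|\sum_{k\ge i(\tau)}f(k)u(k)|>\varepsilon\tau/2$, and this event has probability at most $\gamma$. Hence

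$$\Pi(\tau)\le\gamma P_-+\alpha(i(\tau)).$$

Let $A(t)=\sup\{i^{p/2}\alpha(i):i\ge(\varepsilon t/2b)^2\}$. We have $i(\tau)\ge(\varepsilon\tau/2b)^2$, and $i(\tau)=i$ exactly when $F(i-1)\le\varepsilon\tau/2b<F(i)$. Therefore

$$\begin{aligned}\int_t^\infty\tau^{p-1}\alpha(i(\tau))\,d\tau&\le A(t)\Big(\frac{2b}{\varepsilon}\Big)^p\sum_{i\ge1}|f(i)|\,\frac{F(i)^{p-1}}{i^{p/2}}\\&\le A(t)\Big(\frac{2b}{\varepsilon}\Big)^p\sum_{i\ge1}|f(i)|\,\frac{F(i)}{i}\ \le\ 2A(t)\Big(\frac{2b}{\varepsilon}\Big)^p.\end{aligned}$$

The last step uses the Cauchy–Schwarz inequality and Hardy's inequality $\sum_i(F(i)/i)^2\le4\|f\|^2$.

In both cases, the terms $\gamma P_\pm$ contribute at most $2\gamma\varepsilon^{-p}J_n(\varepsilon t)=\frac{1-\theta}2J_n(\varepsilon t)$. Collecting the bounds and dividing by $1-\theta$, we obtain

$$J_n(t)\le\tfrac12J_n(\varepsilon t)+\eta(t)\qquad(t\ge t_0), \tag{5}$$

where $\eta$ does not depend on $n$ and tends to $0$. Under the sole assumption $\alpha(m)=O(m^{-p/2})$, (5) holds with a bounded $\eta$.

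Since $J_n(\varepsilon t_0)\le J_n(0)\le J_n(t_0)+t_0^p/p$, inequality (5) bounds $J_n(0)$ uniformly in $n$. This proves the last assertion of the proposition. When $\eta\to0$, (5) also gives $J(\infty)\le J(\infty)/2$, so $J(\infty)=0$.

In case (c), let $\mathcal P_j$ be the difference between the conditional expectations given $(w(i))_{i\le j}$ and given $(w(i))_{i<j}$. Then $\|\mathcal P_ju(k)\|_p\le\delta(j-k)$. The inequalities of Burkholder and Young give

$$\|x_f\|_p^2\le B_p\sum_j\|\mathcal P_jx_f\|_p^2\le B_p\Big(\sum_j\delta(j)\Big)^2\|f\|^2, \tag{6}$$

where $B_p$ depends only on $p$. Let $u^{[m]}(n)=E[u(n)\mid w(n-m),\dots,w(n+m)]$. This sequence is finitely dependent, hence $p$-regular by (a).

The dependence coefficients of $u-u^{[m]}$ are at most $2\min\{\delta(j),\|u(0)-u^{[m]}(0)\|_p\}$, so their sum tends to $0$. By (6), the outputs of $u^{[m]}$ converge in $L^p$ to those of $u$, uniformly for $\|f\|\le1$. Both (U) and (S) pass to this limit. ■

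## 3. APPLICATION TO THE EXTRACTION OF A SOURCE

The extraction step looks for an admissible filter $g$ which maximizes

$$\Xi(g)=C\Big(r(0)\big/\sqrt{Er(0)^2}\Big),\qquad r(n)=[g(z)]y(n)\not\equiv0 .$$

**Theorem 1** *In model (1), assume that each $u_l$ is $p$-regular, for instance by Proposition 1. Let $C$ be a contrast which is finite and upper semicontinuous on $\mathcal Y$, and suppose that $\Xi$ is not identically zero. Then:*

1. *the supremum $\lambda$ of $\Xi$ is finite and is reached;*
2. *the output of every maximizing filter is a filtered version of a single source;*
3. *if $\Xi(g_n)\to\lambda$, then a subsequence of the normalized outputs, suitably delayed, converges in $L^p$ to the output of a maximizing filter.*

**Proof.** The vector sequence $u$ satisfies (U), because $x_f$ is a sum of $M$ scalar outputs. It satisfies (S), because characteristic functions factor over the sources.

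By (U), the set $\mathcal Y$ is compact. Hence $C$ has a maximum $\mu$ on $\mathcal Y$, and $0<\lambda\le\mu<\infty$. We do not yet know that $\mu$ is the value of $C$ at an actual output.

Call a sequence $(f_n)$ *extremal* if $Ex_{f_n}^2=1$ and $x_{f_n}$ converges in $\mathcal X_p$ to a law at which $C$ equals $\mu$. Such sequences exist by the definition of $\mathcal Y$. They remain extremal when we shift each $f_n$ or pass to a subsequence. The following lemma says that they cannot be split into two independent parts.

**Lemma 1** *Let $(f_n)$ be extremal. Suppose that $f_n=f_n'+f_n''+e_n$, where $f_n'$ and $f_n''$ are bounded and $\|e_n\|\to0$. Suppose also that, for all real $a,b$,*

$$Ee^{i(ax_{f_n'}+bx_{f_n''})}-Ee^{iax_{f_n'}}\,Ee^{ibx_{f_n''}}\longrightarrow0 .$$

*Then $\min(\|f_n'\|,\|f_n''\|)\to0$.*

To prove the lemma, assume that both norms stay away from $0$ along a subsequence. By (U), a further subsequence of $(x_{f_n'},x_{f_n''})$ converges in law to a pair $(x',x'')$. The means, variances and absolute moments of order $p$ converge as well.

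The variables $x'$ and $x''$ are independent and centered, with variances $a_1^2,a_2^2>0$. Their sum has the limiting law of $x_{f_n}$, so $a_1^2+a_2^2=1$ and $C(x'+x'')=\mu$. Moreover, $x'/a_1$ and $x''/a_2$ are limits in $\mathcal X_p$ of normalized outputs, so they belong to $\mathcal Y$. Then (2) gives

$$\mu=C(x'+x'')<\max\{C(x'/a_1),C(x''/a_2)\}\le\mu .$$

This contradiction proves the lemma.

We return to the theorem. Let $(f_n)$ be extremal, so that $1/K\le\|f_n\|^2\le K$. Shift each $f_n$ so that

$$\sum_{k\le0}|f_n(k)|^2\ge\frac1{2K},\qquad\sum_{k\ge0}|f_n(k)|^2\ge\frac1{2K}. \tag{7}$$

Along a subsequence, $f_n(k)\to f(k)$ for every $k$, with $\|f\|<\infty$. We can then choose integers $m_n\to\infty$ so slowly that

$$\sum_{|k|\le2m_n}|f_n(k)-f(k)|^2\to0. \tag{8}$$

Let $f_n'$, $e_n$ and $f_n''$ be the restrictions of $f_n$ to $k\le m_n$, to $m_n<k\le2m_n$ and to $k>2m_n$. By (8), $\|e_n\|\to0$. By (S) and stationarity, Lemma 1 applies. Since (7) keeps $\|f_n'\|$ away from $0$, we get $\|f_n''\|\to0$.

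The symmetric decomposition shows that the restriction of $f_n$ to $k<-2m_n$ also tends to $0$. Together with (8), this gives $\|f_n-f\|\to0$. By (U), the map $f\mapsto x_f$ is bounded from $\ell^2$ to $L^p$, so $x_{f_n}\to x_f$ in $L^p$. Thus $Ex_f^2=1$ and $C(x_f)=\mu$. Hence $\lambda=\mu$, which proves item 1.

If $\Xi(g_n)\to\lambda$, a subsequence of the normalized outputs converges in $\mathcal Y$. By upper semicontinuity, $C$ equals $\mu$ at the limit. This subsequence is extremal, and the argument above proves item 3.

Finally, let $x_f$ be a maximizing unit variance output, and let $l$ be such that $f_l\ne0$. Apply Lemma 1 to the constant sequence $f$, taking for $f'$ its $l$-th component and for $f''$ the remaining components. The two outputs are independent, so $f''=0$. This is item 2. ■

Applied to each source alone, Theorem 1 establishes (A1) and (A2); they are trivial if $C$ vanishes on all the outputs of that source. Items 2 and 3 show in addition that, along *any* maximizing sequence, the fraction of the output power due to the non-dominant sources tends to $0$.

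This covers the finite filters used in practice. Since $H$ has full column rank, their outputs are dense among the $x_f$. If $C$ is continuous on $\mathcal Y$, the supremum of $\Xi$ over filters of degree $L$ therefore tends to $\lambda$. Filters which are optimal within $o(1)$ at degree $L$ are thus asymptotically separating.

## 4. PROPERTIES OF THE CUMULANT CONTRASTS

Once a signal $r(n)=[f_l(z)]u_l(n)$ has been extracted, deflation subtracts from $y(n)$ its orthogonal projection on the closed span of the $r(k)$, $k\in\mathbb Z$. In [1], this projection is identified with $c_l(n)$. The identification requires that $f_l(e^{i\omega})\neq0$ almost everywhere, and maximality alone does not imply this. We prove it under the condition

$$|\mathrm{cum}(u_l(k_1),\dots,u_l(k_q))|\le A\,\beta^{\max_ik_i-\min_ik_i},\qquad2\le q\le p, \tag{9}$$

for some $A$ and some $0<\beta<1$.

Condition (9) holds for finitely dependent sequences in $L^p$. It also holds for bounded sequences with exponentially decaying $\alpha(m)$. Indeed, making the two sides of the largest gap $m$ between the $k_i$ independent cancels the cumulant, and changes each mixed moment by $O(\alpha(m))$.

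**Theorem 2** *In model (1), let $M\ge2$ and let $C$ be the contrast (3). Assume that the $u_l$ are $p$-regular and satisfy (9). Assume also that there is at most one source on all of whose outputs $C$ vanishes. Then every maximizing output has the form $[f_l(z)]u_l(n)$, where the coefficients of $f_l$ decay exponentially. The deflation step subtracts exactly $c_l(n)$, and $M-1$ steps recover all the contributions.*

**Proof.** By Theorem 1, a maximizing unit variance output exists and involves a single source, whose index we drop. Write $x=x_f$ and

$$\kappa_q=\mathrm{cum}_q(x),\qquad b(k)=E[u(k)x],\qquad T_q(k)=\mathrm{cum}(u(k),x,\dots,x),$$

with $q-1$ copies of $x$ in $T_q$. The contrast of the normalized version of $x+tu(k)$ has zero derivative at $t=0$. This reads

$$\Big(\sum_qq\,w_q\kappa_q^2\Big)\,b(k)=\sum_qq\,w_q\kappa_q\,T_q(k). \tag{10}$$

The factor on the left is positive, since $C(x)>0$.

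By (9), the spectral density $S$ of $u$ is analytic near the unit circle, and it has no zero on that circle. The Fourier coefficients of $1/S$ therefore decay exponentially, and $f$ is their convolution with $b$. Choose $e(k)=\nu^{|k|}$, with $\nu<1$ so close to $1$ that these coefficients are $O(e(k))$ and $\nu^{p-1}\ge\beta$. Put $F=e*|f|$. This sequence is square summable, so it is bounded and tends to $0$ at infinity.

We expand $T_q(k)$ by multilinearity, which is legitimate because the series defining $x$ converges in $L^p$. By (9),

$$|T_q(k)|\le A\sum_{k_2,\dots,k_q}\ \prod_{i=2}^qe(k-k_i)|f(k_i)|=A\,F(k)^{q-1}.$$

Since $q\ge3$, (10) gives $|b(k)|=O(F(k)^2)$. Consequently

$$F\le h*F^2, \tag{11}$$

where $h$ is a constant multiple of $e*e$.

We conclude with a truncated exponential weight, in the manner of Agmon [19]. Choose $\eta>0$ such that $B=\sum_kh(k)e^{\eta|k|}<\infty$. Choose $k_0$ such that $F(k)\le1/(2B)$ for $|k|>k_0$. The bounded weight $W_T(k)=e^{\eta\min(|k|,T)}$ satisfies $W_T(k)\le e^{\eta|k-j|}W_T(j)$. Hence (11) yields

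$$\|W_TF\|_\infty\le B\|W_TF^2\|_\infty\le Be^{\eta k_0}\|F\|_\infty^2+\tfrac12\|W_TF\|_\infty .$$

Letting $T\to\infty$, we obtain $|f(k)|\le F(k)=O(e^{-\eta|k|})$.

The transfer function of $f$ is thus analytic near the unit circle and is not identically zero, so it has finitely many zeros on the circle. It follows that $r$ and $u_l$ have the same closed span. The other sources are orthogonal to this span, so the projection of $y(n)$ is $c_l(n)$.

The residual is a mixture of the form (1) with $M-1$ sources. The argument can be repeated as long as two sources remain, and the last residual is the last contribution. ■

The decay in (9) cannot be weakened to $\exp(-cD^\gamma)$, where $D=\max k_i-\min k_i$, for any $\gamma<1$. To see this, take a nonzero real filter $h$ whose transfer function vanishes on an interval and whose coefficients are $O(\exp(-|k|^\gamma))$. A bump function of a suitable Gevrey class provides one. Let $u=w_0+[h(z)]w_1$, where $w_0$ and $w_1$ are independent i.i.d. sequences, standard Gaussian and uniform on $\{\pm1\}$ respectively.

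This source is covered by Proposition 1(c), and its cumulants have the stated decay. Setting $f$ to zero on the band where $h$ vanishes leaves $\mathrm{cum}_4(x_f)$ unchanged. It strictly reduces the variance unless $f$ was already zero there. Every maximizer of the squared kurtosis therefore vanishes on this band, and the deflation step leaves that part of the source in the residual.

## 5. A SOURCE FOR WHICH THE MAXIMUM DOES NOT EXIST

Take $p=4$ and $C=\mathrm{cum}_4^2$, and consider bounded sources with spectral densities bounded above and away from zero. By Proposition 1 and Theorem 1, the rate $\alpha(m)=O(m^{-2})$ implies (A1), and the rate $\alpha(m)=o(m^{-2})$ implies (A2). We show that the second rate is sharp.

**Theorem 3** *There is a bounded, centered, stationary sequence $u$, with spectral density in $[8/9,10/9]$ and $\alpha(m)=O(m^{-2})$, such that the supremum of $|\mathrm{cum}_4(x_f)|$ over its unit variance outputs equals $1$ and is not reached.*

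If this source is mixed with an i.i.d. source whose kurtosis has modulus less than $1$, additivity of cumulants shows that $\Xi$ has no global maximum.

**Proof.** We insert rare bursts of increasing lengths into an i.i.d. sequence. Each new length will increase the supremum slightly.

*Notation.* For a centered stationary sequence $v$, let $\Lambda(v)=\sup_{\|f\|\le1}\|\sum_kf(k)v(k)\|_{L^4}$. Suppose that $(v(k))_{k\le0}$ and $(v(k))_{k\ge n}$ are independent. Splitting the sum into $n$ residue classes, each made of independent terms, gives

$$\Lambda(v)\le3^{1/4}\sqrt n\,\|v(0)\|_{L^4}. \tag{12}$$

We also put $Q_n(f)=n^{-3}\sum_t\big(\sum_{t\le k<t+n}f(k)\big)^4$. The function $Q_n^{1/4}$ is a seminorm. The window sums have $\ell^2$ norm at most $n\|f\|$, $\ell^\infty$ norm at most $\sqrt n\|f\|$, and $\ell^4$ norm at most $n\|f\|_4$. Hence

$$Q_n(f)^{1/4}\le\min\{\|f\|,\ n^{1/4}\|f\|_4\}. \tag{13}$$

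*One step of the construction.* Let $u^0$ be i.i.d., equal to $0$ with probability $2/3$ and to each of $\pm\sqrt3$ with probability $1/6$. Its variance is $1$ and its fourth cumulant is $0$.

Given $u^{j-1}$, take an integer $n\ge3$ and $c\in[0,10]$. Let $\xi_j$ be a new, independent i.i.d. sequence, equal to each of $\pm1$ with probability $cn^{-3}/2$ and to $0$ otherwise. Define $u^j(k)$ as the last nonzero $\xi_j(t)$ with $k-n<t\le k$. If there is none, put $u^j(k)=u^{j-1}(k)$.

Each $u^j$ is stationary, symmetric, finitely dependent and bounded by $\sqrt3$. Let $\kappa_j(f)$ and $V_j(f)$ be the fourth cumulant and the variance of $\sum_kf(k)u^j(k)$. By finite dependence and Hölder's inequality, the quadrilinear form associated with $\kappa_j$ is bounded by $A_j\prod_{i=1}^4\|f_i\|_4$ for some constant $A_j$.

Put $v(k)=\sum_{k-n<t\le k}\xi_j(t)$. Let $B(k)$ be the number of nonzero terms in this sum, and let $I(k)$ be the indicator of $B(k)\ge1$. Then

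$$u^j-u^{j-1}-v=d-Iu^{j-1},$$

where $d(k)$ is centered, depends only on the same window of $\xi_j$, and satisfies $|d(k)|\le(B(k)-1)_+$.

The variable $B(k)$ is binomial with mean at most $10n^{-2}$, so $Ed(k)^4=O(n^{-4})$. By (12), $\Lambda(d)=O(n^{-1/2})$. Conditioning on $\xi_j$ gives $\Lambda(Iu^{j-1})^4\le10n^{-2}\Lambda(u^{j-1})^4$.

The sequence $v$ is independent of $u^{j-1}$. For $\|f\|\le1$, its output has variance at most $10/n$ and fourth cumulant $c(1-3cn^{-3})Q_n(f)$; in particular $\Lambda(v)$ is bounded. The variance and the fourth cumulant are Lipschitz on bounded subsets of $L^4$. Put $\varepsilon_j=10^{-j}$. For $n$ large enough we thus have, for all $\|f\|\le1$ and all $c\in[0,10]$,

$$|\kappa_j(f)-\kappa_{j-1}(f)-cQ_n(f)|\le\varepsilon_j,\qquad|V_j(f)-V_{j-1}(f)|\le\varepsilon_j. \tag{14}$$

In particular, $V_j$ stays in $[8/9,10/9]$ on the unit sphere.

*Choice of the parameters.* We choose successively $n=n_j$, $c=c_j$ and a frequency $\omega_j$, starting from $n_0=2$ and $\omega_0=\pi$. Let $f_{(j)}$ be the part of $f$ in the band $|\omega|\le\omega_j$.

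First take $n_j\ge2n_{j-1}$ so large that (14) holds, that $A_{j-1}/n_j\le1/10$, and that $Q_{n_j}(f-f_{(j-1)})^{1/4}\le\varepsilon_j/2$ for all $\|f\|\le1$. The last requirement can be met because the window has gain at most $1/\sin(\omega_{j-1}/2)$ outside the band. The quantity to be bounded is therefore at most $n_j^{-3/4}/\sin(\omega_{j-1}/2)$.

Next, let $\mu_j=\sup_{f\ne0}\kappa_j(f)/V_j(f)^2$, so that $\mu_0=0$. For fixed $n_j$, the covariances and cumulants of $u^j$ are polynomials in $c$ and vanish outside a fixed finite set of lags. Hence $\mu_j$ is continuous in $c$. At $c=0$ it equals $\mu_{j-1}$.

At $c=10$, consider $f=n_j^{-1/2}\mathbf 1_{[0,n_j)}$. We have $Q_{n_j}(f)\ge n_j^{-5}\sum_{i\le n_j}i^4\ge1/5$ and $|\kappa_{j-1}(f)|\le A_{j-1}/n_j$. By (14), $\mu_j\ge1.8\,(9/10)^2>1$. By induction, we can therefore choose $c_j$ such that

$$\mu_j=1-2^{-j}. \tag{15}$$

Finally, for $\|f\|\le1$ we have $\|f_{(j)}\|_\infty^2\le\omega_j/\pi$, and so $\|f_{(j)}\|_4^4\le\omega_j/\pi$. Using (13) and the bound on the quadrilinear form, we can take $0<\omega_j\le\omega_{j-1}/2$ so small that, for all $\|f\|\le1$,

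$$|\kappa_j(f)-\kappa_j(f-f_{(j)})|\le\varepsilon_j,\qquad Q_{n_j}(f)^{1/4}\le\|f_{(j-1)}-f_{(j)}\|+\varepsilon_j. \tag{16}$$

*The limiting source.* Since $\sum_jn_j^{-2}<\infty$, the sequence $u^j(k)$ is almost surely eventually constant in $j$. Its limit $u(k)$ is stationary, centered and bounded.

Rebuild $(u(k))_{k\ge m}$ after setting all the $\xi_j(t)$ with $t\le0$ to zero. The result is independent of $(u(k))_{k\le0}$. It differs from $(u(k))_{k\ge m}$ with probability at most $10\sum_{n_j>m}n_j^{-2}\le20m^{-2}$. Hence $\alpha(m)\le40m^{-2}$.

Let $\kappa(f)$ and $V(f)$ be the fourth cumulant and the variance of $x_f$. The differences $f_{(i-1)}-f_{(i)}$ are orthogonal, so (16) gives

$$\sum_{i>j}Q_{n_i}(f)\le\sum_{i>j}\big(\|f_{(i-1)}-f_{(i)}\|^4+15\varepsilon_i\big)\le\|f_{(j)}\|^4+2\varepsilon_j .$$

Summing (14), we obtain for $j\ge0$ and $\|f\|\le1$

$$|V(f)-V_j(f)|\le\frac{\varepsilon_j}9,\qquad-\frac{\varepsilon_j}9\le\kappa(f)-\kappa_j(f)\le10\|f_{(j)}\|^4+21\varepsilon_j. \tag{17}$$

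For finitely supported $f$, this follows by bounded convergence. The case $j=0$ then shows that $\Lambda(u)<\infty$, so (17) extends to all $f$ by continuity.

The case $j=0$ also gives the bounds on the spectral density, and $\kappa/V^2\ge-9/64$. By (15) and (17), $\sup\kappa/V^2\ge1$.

*The value 1 is not reached.* Fix $f$ with $\|f\|=1$, and put $h_j=f-f_{(j)}$ for $j\ge1$. By (16), (17) and the definition of $\mu_j$,

$$\kappa(f)\le\mu_jV(h_j)^2+10\|f_{(j)}\|^4+O(\varepsilon_j),$$

with an absolute constant in the last term. The filters $h_j$ and $f_{(j)}$ occupy disjoint bands, so $V(f)=V(h_j)+V(f_{(j)})$. It follows that

$$V(f)^2-V(h_j)^2\ge V(f)\,V(f_{(j)})\ge(8/9)^2\|f_{(j)}\|^2 .$$

Now $\mu_j\ge1/2$ and $\|f_{(j)}\|\to0$. For large $j$, this difference multiplied by $\mu_j$ therefore exceeds $10\|f_{(j)}\|^4$ or equals it. Hence

$$\kappa(f)\le(1-2^{-j})V(f)^2+O(10^{-j}),$$

and the right-hand side is less than $V(f)^2$ for large $j$. ■

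## 6. CONCLUSION

We have shown that the two existence hypotheses of the separation theorem of [1] hold for all finite, upper semicontinuous contrasts when the sources in model (1) are $p$-regular. This class includes $\rho$-mixing sequences with a moment of order $p>2$, whatever their mixing rate. For the kurtosis and bounded strongly mixing sources, the rate $o(m^{-2})$ guarantees a maximum and the rate $O(m^{-2})$ does not. For cumulant contrasts, exponential decay of the source cumulants also makes each deflation step exact. These results concern global maxima of the exact contrast for noiseless mixtures; local maxima and estimation from a finite record are not treated here.
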